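\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\EN}{\mathbb E_{[N]}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\bJ}{\mathbf J}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}

\title{Conditional Hardness of Robust Linear Regression\\ under L4-L2 Hypercontractivity}
\author{Claude}
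\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider estimating $w^*$ in the model $Y=\ip{X}{w^*}+\epsilon$ when $X\in\R^d$ is L4-L2 hypercontractive and a constant fraction $\eta$ of the samples is corrupted. Known efficient estimators require either a bound on the condition number in terms of $\eta$ or a sum-of-squares certificate for the fourth moments. Neither is needed statistically. Under an average-case hypothesis on non-Gaussian component analysis, we show that the two requirements cannot both be dropped. For every fixed $\eta>0$, no polynomial time estimator exists, even if:
\begin{enumerate}
\item it may use any polynomial number of samples and incur error $\mathrm{poly}(d)\cdot\sigma$, and
\item the hypercontractivity constant is $4$, the condition number is $d^{o(1)}$, and $\epsilon\sim\mathcal N(0,\sigma^2)$ is independent of $X$.
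\end{enumerate}
The underlying reduction is unconditional. It turns such an estimator into an algorithm that learns three thin parallel pancakes in $\R^m$ from $m^{3-\gamma}$ samples in time $\exp(\tilde O(m^{2\gamma/5}))$, whereas polynomial tests for that problem require degree $\Omega(m^{\gamma/2})$. The main step is a fourth moment inequality for symmetric tensors evaluated on the pancake samples.
\end{abstract}

\section{Introduction}

Least squares can be ruined by a single bad observation, and a basic aim of robust statistics is to repair it under weak assumptions on the clean data. The standard weak assumption is L4-L2 hypercontractivity: in every direction, the fourth moment of the covariates is at most a constant times the square of their second moment. This is invariant under linear maps. It makes the regression vector identifiable under a small constant rate of corruption, with a prediction error that does not depend on the condition number $\kappa$ of $\E[XX^\top]$ \cite{BP}.

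Efficient estimators ask for more. They come in two kinds:
\begin{enumerate}
\item \textbf{Certifiable Moments:} the estimators of \cite{KKM,BP} allow any $\kappa$, but the fourth moment bound must have a sum-of-squares proof.
\item \textbf{Bounded Condition Number:} Cherapanamjeri, Aras, Tripuraneni, Jordan, Flammarion and Bartlett \cite{CATJFB} need no certificate and run in nearly linear time, but assume $\eta\lesssim1/\kappa^2$. Jambulapati, Li, Schramm and Tian \cite{JLST} reach $\eta\lesssim1/\kappa$ with more samples and hypercontractive noise.
\end{enumerate}
It is natural to ask for one estimator with the advantages of both. We give evidence, by reduction, that none exists. Under a hypothesis stated in Section~\ref{sec:main}, deleting the restriction on $\eta\kappa^2$ from the heavy tailed model of \cite{CATJFB} leaves a problem with no polynomial time algorithm. This holds for every constant $\eta>0$ and every polynomial sample size.

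The hardness of \emph{certifying} hypercontractivity \cite{BBHKSZ,HL} does not give such a result. An estimator need not certify anything, and it has no obligation on inputs that violate the model. A reduction must therefore produce data that become hypercontractive in \emph{every} direction once a small, hard-to-find set is removed. For regression this must hold relative to the variance that remains, which is very small in some directions.

Our reduction starts from vectors $a_1,\dots,a_N\in\R^m$ that are Gaussian except in a hidden direction $u$. Up to a tiny perturbation, $\ip{a_i}{u}$ is $0$ with probability $2/3$ and $\pm\sqrt3$ otherwise. We draw $b_1,\dots,b_k$ from this list and form their symmetrized tensor product. In the direction $u^{\otimes k}$ the result vanishes outside an event $S$ of probability about $3^{-k}$, and we treat $S$ as the corruption. Summing $M$ independent copies with random signs divides the excess kurtosis by $M$ and multiplies the corruption rate by $M$. So we need the kurtosis outside $S$ to be $o(3^k)$. However, a typical direction $v^{\otimes k}$ has kurtosis about $3^k$.

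Two effects supply the missing factor. For tensors near $u^{\otimes k}$, almost all of the fourth moment comes from $S$, so it leaves with the outliers. For the other tensors we use the equations $\ip{a_i}{u}^3=3\ip{a_i}{u}$. They give known linear constraints on $u^{\otimes k}$, and we add noise in the directions that violate them. A tensor far from $u^{\otimes k}$ can satisfy the constraints only by departing slightly from rank one. Each of the $k$ factors then loses a little fourth moment, and these losses multiply. With $N=m^{3-\gamma}$, the two effects cover all tensors once $k\gg m^{2\gamma/5}$. This is well below the degree $m^{\gamma/2}$ that a polynomial needs in order to detect $u$.

\subsection{Related work}

For Gaussian covariates with unknown covariance, Diakonikolas, Kong and Stewart \cite{DKoS} proved statistical query lower bounds below $d^2$ samples, and gave an efficient algorithm with about $d^2$ samples. Sub-Gaussian distributions have certifiable moments \cite{DHPT}. A lower bound at all polynomial sample sizes therefore needs heavy tailed covariates.

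The closest work in aim is that of Hopkins and Li \cite{HL}. They proved hardness of certifying moment bounds under the Small-Set Expansion Hypothesis, and hardness of mean estimation for resilient distributions under a strengthening of it. Averaging to reduce higher moments appears in their paper. Hardt and Moitra \cite{HM} proved hardness of robust subspace recovery, with no moment condition on the inliers.

Several of our ingredients are borrowed. Moment-matching parallel pancakes are due to Diakonikolas, Kane and Stewart \cite{DKS}. Turning a discrete error law into polynomial equations is the idea of Arora and Ge \cite{AG}. The link between fourth moments and the distance of a tensor from rank one is used in \cite{BBHKSZ}, building on \cite{HaMo}. Amplifying weak constraints over many copies by a birthday effect goes back to \cite{ABDFS}. What we add is control of the fourth moment after the outliers are removed, uniformly over all tensors (Lemmas~\ref{lem:rigid} and~\ref{lem:fourth}), and the resulting regression instance.

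\paragraph{Recent Work:} Adil, B{\l}asiok, Chen and Sridharan \cite{ABCS} gave low-degree evidence that, when $\eta\kappa\gg1$, efficient Gaussian regression needs $\tilde\Omega(\min\{d\eta^2\kappa^2,\eta^2d^2\})$ samples. Our lower bound does not stop at $d^2$ samples. Hopkins and Tiegel \cite{HT} showed that every hypercontractive distribution has a certificate that loses a factor $d^{1/8}$ in the $L^4$ norm. This gives guarantees free of $\kappa$ when $\eta$ is polynomially small in $d$. Under our hypothesis, such guarantees cannot extend to constant $\eta$.

\subsection{Notation}

The norm $\norm\cdot$ is Euclidean for vectors and tensors and spectral for matrices and operators, and $\norm\cdot_F$ is the Frobenius norm. We write $\Sym^\ell$ for the symmetric tensors in $(\R^m)^{\otimes\ell}$ and call the tensor factors \emph{slots}. For a tensor $W$, $W(b_1,\dots,b_j)$ is its contraction with $b_1,\dots,b_j$ in the first $j$ slots. The positive semidefinite matrix $\rho_W$ is defined by $b^\top\rho_Wb=\norm{W(b)}^2$, so $\tr\rho_W=\norm W^2$.

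Given $a_1,\dots,a_N$, we write $\EN$ for the average over a uniform $i\in[N]$, with $a=a_i$. Norms $\norm\cdot_{L^p}$ of functions on $[N]$ refer to this measure. For the hidden unit vector $u$, we set $P=I-uu^\top$, and $P_1$ applies $P$ to the first slot. For $T\in\Sym^k$, $T^\perp$ is the component orthogonal to $u^{\otimes k}$. Logarithms are natural. Asymptotic statements are for $m\to\infty$ with $\gamma,\eta,c$ fixed.

\section{Main Results}\label{sec:main}

We use the corruption model of \cite{CATJFB}.

\begin{definition}
A sample of size $n$ is an \emph{$\eta$-corrupted} sample from $\cD$ if it is obtained from $n$ independent draws from $\cD$ by an adversary who sees them and replaces at most $\eta n$ of them.
\end{definition}

\begin{assumption}\label{as:model}
The distribution $\cD$ of $(X,Y)\in\R^d\times\R$ satisfies $Y=\ip X{w^*}+\epsilon$, where:
\begin{enumerate}
\item $\Sigma=\E[XX^\top]$ has $\norm\Sigma=1$, and $\E\ip Xv^4\le4(\E\ip Xv^2)^2$ for all $v$.
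\item The condition number $\kappa$ of $\Sigma$ is at most $d^{1/\log\log d}$.
\item $\norm X\le2\sqrt d$ almost surely.
\item $\epsilon\sim\mathcal N(0,\sigma^2)$ is independent of $X$.
\end{enumerate}
In addition, $\norm{w^*}\le d$ and $\exp(-(\log d)^{5/4})\le\sigma\le1$.
\end{assumption}

This is a special case of the heavy tailed model of \cite{CATJFB}, except that we do not require $\eta\lesssim1/\kappa^2$. The last line makes $\log(\norm{w^*}/\sigma)$ at most polylogarithmic in $d$, so the lower bound covers running times that depend polynomially on it. We ask very little of an estimator.

\begin{definition}
Let $\eta>0$, $c>1$ and $\Lambda(d)=\exp((\log d)^c)$. An \emph{$(\eta,c)$-estimator} is a randomized algorithm with the following guarantee for all large $d$ and all $\cD$ satisfying Assumption~\ref{as:model}. Given $d$ and $\sigma$, it requests an $\eta$-corrupted sample of size $n\le\Lambda(d)$, runs in time $\Lambda(d)$, and with probability at least $2/3$ returns $\hat w$ such that
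\[
\norm{\Sigma^{1/2}(\hat w-w^*)}\le\Lambda(d)\,\sigma .
\]
\end{definition}

A polynomial time algorithm with Euclidean or prediction error $\mathrm{poly}(d,\kappa)\cdot\sigma$ is an $(\eta,c)$-estimator for every $c>1$. We reduce from the following instance of non-Gaussian component analysis.

\begin{definition}[Three pancakes]\label{def:pan}
Fix $\gamma\in(0,1/2]$, and let $N=\lceil m^{3-\gamma}\rceil$ and $\xi=\exp(-m^{\gamma/2})$. Draw $u$ uniformly from the unit sphere of $\R^m$. For $i\in[N]$, independently draw $g_i\sim\mathcal N(0,P)$, $z_i\sim\mathcal N(0,I)$, and $f_i$ equal to $0,\sqrt3,-\sqrt3$ with probabilities $\frac23,\frac16,\frac16$. Set
\[
a_i=f_iu+g_i,\qquad\tilde a_i=\sqrt{1-\xi^2}\,a_i+\xi z_i .
\]
The problem $\mathsf{Pancakes}(\gamma)$ is, given $\tilde a_1,\dots,\tilde a_N$, to output a vector within distance $1/m$ of $u$ or $-u$.
\end{definition}

The law of $f_i$ is the three-point Gauss--Hermite quadrature, and it matches the first five Gaussian moments. The problem is also a noisy planted sparse vector problem at density $1/3$, where the fourth moment statistic of \cite{MW} has no signal. Our main theorem is unconditional.

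\begin{theorem}\label{thm:red}
Fix $\eta>0$, $c\in(1,5/4)$ and $\gamma\in(0,1/2]$. If an $(\eta,c)$-estimator exists, then $\mathsf{Pancakes}(\gamma)$ can be solved with probability $2/3-o(1)$ in time $\exp(\tilde O(m^{2c\gamma/5}))$.
\end{theorem}

To obtain a lower bound, we assume the following.

\begin{hypothesis}\label{hyp}
There are $\gamma\in(0,1/2]$ and $\beta>2\gamma/5$ such that no algorithm running in time $\exp(m^\beta)$ solves $\mathsf{Pancakes}(\gamma)$ with probability at least $1/2$ for all large $m$.
\end{hypothesis}

\begin{theorem}\label{thm:hard}
Under Hypothesis~\ref{hyp}, there is $c>1$ such that for every $\eta>0$ no $(\eta,c)$-estimator exists. In particular, no polynomial time algorithm attains error $\mathrm{poly}(d)\cdot\sigma$ under Assumption~\ref{as:model} at any constant corruption rate.
\end{theorem}

The low-degree method predicts that the hypothesis holds for every $\gamma$ and every $\beta<\gamma/2$. This rests on the following standard calculation (compare \cite{MW,DH}), which we give in Appendix~\ref{ap:low}.

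\begin{proposition}\label{prop:low}
Let $\mathcal L$ be the likelihood ratio of $(\tilde a_1,\dots,\tilde a_N)$ with respect to $\mathcal N(0,I)^{\otimes N}$, and let $\mathcal L^{\le D}$ be its projection onto polynomials of degree at most $D$. If $D=o(m^{\gamma/2})$, then $\norm{\mathcal L^{\le D}}_{L^2}=1+o(1)$.
\end{proposition}

The same degree $m^{\gamma/2}$ arises in the refutation of $m^{3-\gamma}$ random cubic equations \cite{HK}. Sum-of-squares lower bounds of superconstant degree are known for non-Gaussian component analysis \cite{DKPP}. Lattice reduction solves discrete instances whose noise is exponentially small \cite{ZSWB,DK}, but those guarantees do not apply here, since $\log(1/\xi)\le m^{1/4}$. Moreover, $\gamma$ may be taken as small as one likes.

\paragraph{Remark:} Hypothesis~\ref{hyp} is a quantitative average-case assumption, and we do not derive it from a worst-case one. Proposition~\ref{prop:low} is only evidence for it, since low-degree predictions can fail \cite{BHJK,JV,Mao}. Our argument is specific to fourth moments. It also leaves open the range of $\kappa$ between $1/\eta$ and the $d^{o(1)}$ of our instances.

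\section{Reduction}

We use the parameters
\[
k=2\lceil m^{2\gamma/5}\log^2m\rceil,\qquad M=\lceil3^k/\log m\rceil,\qquad d=\lceil\exp(k\log^2m)\rceil,\qquad\sigma=\sqrt\xi .
\]
Note that $m^{O(k)}=d^{o(1)}$, and that $\Lambda(d)=\xi^{-o(1)}$ when $c<5/4$.

\subsection{Cubic Constraints}

Let $R$ be the orthogonal projection of $L^2([N])$ onto the complement of the linear functions $i\mapsto\ip{a_i}w$. Define
\[
\cC:(\R^m)^{\otimes3}\to L^2([N]),\qquad\cC W=R\big(i\mapsto\ip W{a_i^{\otimes3}}\big).
\]
On a tensor of higher order, $\cC$ acts on the last three slots. Since $\ip{a_i}u^3=3\ip{a_i}u$, we have $\cC u^{\otimes k}=0$.

Let $\mathbf b=(b_1,\dots,b_k)$ consist of independent uniform draws from the list $a_1,\dots,a_N$. Take independent copies $\mathbf b^{(1)},\dots,\mathbf b^{(M)}$ and independent uniform signs $\zeta_1,\dots,\zeta_M$. Let $\omega$ have independent uniform signs as its coordinates in a fixed orthonormal basis of $L^2([N])\otimes(\R^m)^{\otimes(k-3)}$. Define a random $V\in\Sym^k$ by
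\begin{equation}\label{eq:V}
\ip VT=\frac1{\sqrt M}\sum_{j=1}^M\zeta_j\,T(\mathbf b^{(j)})+k\ip\omega{\cC T}\qquad\text{for all }T\in\Sym^k .
\end{equation}
The reduction sees only the vectors $\tilde a_i$. Let $\tilde V$ be defined in the same way from them, using the same indices and signs.

\subsection{Generating and Decoding the Regression Instance}

Put $y=e_1^{\otimes k}$. Identify the orthogonal complement of $y$ in $\Sym^k$ isometrically with $\R^{d_0}$, where $d_0<m^k$. The response will be the coordinate of $\tilde V$ along $y$, and the covariates will be its other coordinates.

\begin{algorithm}[H]
\caption{Sample Generation}\label{alg:gen}
\begin{algorithmic}[1]
\State \textbf{Input:} vectors $\tilde a_1,\dots,\tilde a_N$
\State Draw $\tilde V$, and let $\tilde V'\in\R^{d_0}$ be its component orthogonal to $y$
\State Draw $\chi$ uniformly from $\{\pm1\}^{d-d_0}$, and $\epsilon\sim\mathcal N(0,\sigma^2)$
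\State \textbf{Return:} $X=(\tilde V'/m,\ \chi)$ and $Y=\ip{\tilde V}y+\epsilon$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Recovering the Hidden Direction}\label{alg:rec}
\begin{algorithmic}[1]
\State \textbf{Input:} vectors $\tilde a_1,\dots,\tilde a_N$ and an $(\eta,c)$-estimator
\State Run the estimator on independent outputs of Algorithm~\ref{alg:gen} to obtain $\hat w$
\State $\hat T\gets y-\hat w'/m$, where $\hat w'$ consists of the first $d_0$ coordinates of $\hat w$
\State \textbf{Return:} the vector $\hat T(e_1,\dots,e_1)\in\R^m$ (with $k-1$ slots contracted), normalized
\end{algorithmic}
\end{algorithm}

We count arithmetic operations and Gaussian draws at unit cost. The analysis uses only that $\norm{\tilde V-V}\le\xi m^{2k}$, so it is enough to compute $\tilde V$ to $\mathrm{poly}(m)$ bits.

\section{Analysis under Deterministic Assumptions}\label{sec:det}

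Throughout this section the vectors $u,a_i,\tilde a_i$ are fixed and satisfy the conditions below. All randomness is that of the reduction.

\begin{assumption}\label{as:det}
We have $\norm u=1$ and $\ip{a_i}u\in\{0,\pm\sqrt3\}$ for all $i$. Furthermore:
\begin{enumerate}
\item[(D1)] $|u_1|\ge1/m$, and for all $i$, $\norm{a_i}\le2\sqrt m$ and $\norm{\tilde a_i-a_i}\le\xi m$.
\item[(D2)] $\EN\,p(a)^2\le(1+\frac1k)\,\E_{z\sim\mathcal N(0,I)}\,p(z)^2$ for every polynomial $p$ of degree at most $2$.
\item[(D3)] The matrices $A_0=\EN[\one\{\ip au=0\}aa^\top]$ and $A_1=\EN[\one\{\ip au\ne0\}aa^\top]$ satisfy
\[
A_0\succeq(1-\tfrac1k)\tfrac23P,\qquad A_1\succeq(1-\tfrac1k)(uu^\top+\tfrac13P).
\]
\item[(D4)] If $\lambda\in L^2([N])$ and $\EN[\lambda a]=0$, then $\norm{\EN[\lambda a^{\otimes3}]}\le B\norm\lambda_{L^2}$, where $B^2=O(m^\gamma\log m)$.
\item[(D5)] $\EN|\ip av^3-\ip aw|\ge10^{-4}\norm{Pv}$ for all unit vectors $v$ and all $w\in\R^m$.
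\end{enumerate}
\end{assumption}

By (D2) and (D3), the eigenvalues of $\EN[aa^\top]=A_0+A_1$ lie in $[1-\frac1k,1+\frac1k]$. The adjoint of $\cC$ is $\lambda\mapsto\EN[(R\lambda)a^{\otimes3}]$, so (D4) gives $\norm\cC\le B$. Define the event
\[
S=\{\ip{b_j}u\ne0\text{ for all }j\in[k]\}.
\]
Applying (D2) to $p(a)=\ip au$ shows that at most a fraction $(1+\frac1k)/3$ of the list has $\ip au\neq0$. Hence
\begin{equation}\label{eq:S}
\Pb(S)\le e\cdot3^{-k}.
\end{equation}
We will compare the moments of $T(\mathbf b)$ outside $S$ with the quadratic form
\[
\Phi(T)=\norm{T^\perp}^2+k^2\norm{\cC T}^2 .
\]

\subsection{Tensors That Are Nearly Rank One}

Let $v$ be a unit vector. For $J\subseteq[\ell]$, let $\Pi^v_J$ apply $I-vv^\top$ to the slots in $J$ and $vv^\top$ to the other slots. These are mutually orthogonal projections that sum to the identity. For a unit tensor $T\in\Sym^\ell$, the \emph{$v$-pattern} of $T$ is the random set $\bJ$ with $\Pb(\bJ=J)=\norm{\Pi^v_JT}^2$. Its law is invariant under permutations of $[\ell]$, and
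\[
\Pb(j\in\bJ)=1-v^\top\rho_Tv\qquad\text{for every }j\in[\ell].
\]
Set $s=6\log k$. The next lemma says that a tensor which is nearly rank one and nearly satisfies the constraints agrees with $u$ in all but a few slots.

\begin{lemma}\label{lem:rigid}
There is $r=O(m^{\gamma/5})$ with the following property. Let $k/2\le\ell\le k$, and let $T\in\Sym^\ell$ be a unit tensor with $\norm{\rho_T}\ge1-s/k$ and $\norm{\cC T}^2\le1/k$. Then the $u$-pattern of $T$ has size at most $r$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
Let $v$ be a top unit eigenvector of $\rho_T$. We first construct one constraint that $v$ violates. Let $h=\operatorname{sign}(R\ip av^3)$, a function on $[N]$, and put
\[
\lambda=Rh,\qquad q=\EN[\lambda a^{\otimes3}]\in\Sym^3 .
\]
Then $\norm\lambda_{L^2}\le1$ and $\EN[\lambda a]=0$. We claim that
\begin{equation}\label{eq:q}
q(v,v,v)\ge10^{-4}\norm{Pv},\qquad\norm{q(v)}_F=O(1),\qquad\norm q\le B .
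\end{equation}
The third bound is (D4). The first follows from (D5), because $q(v,v,v)=\EN|R\ip av^3|$.

For the second, write $\lambda=h-\ip aw$. Here $\norm{\ip aw}_{L^2}\le1$, so $\norm w^2\le2$. By (D2), both $\norm\lambda_{L^4}$ and $\norm{\ip av}_{L^4}$ are $O(1)$. Thus $\mu=\lambda\ip av$ has $\norm\mu_{L^2}=O(1)$, and it has mean zero. For a symmetric matrix $A$ with $\norm A_F=1$, (D2) gives
\[
\ip{q(v)}A=\EN[\mu\,(a^\top Aa-\tr A)]\le2\norm\mu_{L^2}.
\]
This proves \eqref{eq:q}.

Let $H$ be the set of the last three slots, and write $\ip qT_H$ for the contraction of $T$ with $q$ in those slots. This equals the contraction of $\cC T$ with $\lambda$, so $\norm{\ip qT_H}\le k^{-1/2}$.

Let $\bJ$ be the $v$-pattern of $T$. Each slot belongs to $\bJ$ with probability at most $s/k$, so $\E|\bJ|\le s$. Let $Q$ be the sum of the $\Pi^v_J$ over all $J$ with $|J\setminus H|\le4s$. This projection acts only on the slots outside $H$. For $E\subseteq H$, let $q_E$ and $T_E$ be obtained from $q$ and $QT$ by applying $I-vv^\top$ on $E$ and $vv^\top$ on $H\setminus E$. Then
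\begin{equation}\label{eq:split}
Q\ip qT_H=\sum_{E\subseteq H}\ip{q_E}{T_E}_H .
\end{equation}
By a union bound and Markov's inequality,
\[
\norm{T_\emptyset}^2=\Pb(\bJ\cap H=\emptyset,\ |\bJ|\le4s)\ge1-\frac{3s}k-\frac14\ge\frac12 .
\]
The tensor $T_\emptyset$ has the form $T'\otimes v^{\otimes3}$. So the term $E=\emptyset$ in \eqref{eq:split} has norm exactly $q(v,v,v)\norm{T_\emptyset}$.

Given its size, $\bJ$ is a uniformly random set. Hence for $E\ne\emptyset$,
\[
\norm{T_E}^2\le\Pb(E\subseteq\bJ,\ |\bJ|\le4s+3)\le\Big(\frac{4s+3}\ell\Big)^{|E|}\le\Big(\frac{10s}k\Big)^{|E|}.
\]
If $|E|\le2$, one slot of $q_E$ is projected onto $v$, so $\norm{q_E}\le\norm{q(v)}_F=O(1)$. If $|E|=3$, then $\norm{q_E}\le B$. The triangle inequality in \eqref{eq:split} now gives
\[
\frac{10^{-4}}{\sqrt2}\norm{Pv}\le k^{-1/2}+O\big(\sqrt{s/k}\big)+B\,(10s/k)^{3/2}.
\]
The eigenvalues of $\rho_T$ other than the top one sum to at most $s/k$. So the expected size of the $u$-pattern is
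\[
\ell\tr(P\rho_T)\le k\norm{Pv}^2+s=O\Big(s+\frac{B^2s^3}{k^2}\Big)=O(m^{\gamma/5}).
\]
Take $r$ to be twice this bound and apply Markov's inequality.
\end{proof}

\subsection{Moments after Removing the Outliers}

We bound fourth moments by contracting one slot at a time. Put $\theta=3(1+\frac1k)$.

\begin{lemma}\label{lem:slot}
Let $W\in\R^m\otimes\mathcal K$, where $\mathcal K$ is any finite-dimensional Euclidean space. Then
\begin{gather}
\EN\norm{W(a)}^4\le\frac\theta3\big(\norm W^4+2\norm{\rho_W}_F^2\big)\le\theta\norm W^4,\label{eq:slot}\\
\EN\big[\one\{\ip au=0\}\norm{W(a)}^4\big]\le\theta\norm{P_1W}^4.\label{eq:zero}
\end{gather}
\end{lemma}

\begin{proof}
For \eqref{eq:slot}, apply (D2) to $p(a)=a^\top\rho_Wa$. Its Gaussian second moment is $(\tr\rho_W)^2+2\norm{\rho_W}_F^2$, and $\norm{\rho_W}_F\le\tr\rho_W$. For \eqref{eq:zero}, note that $W(a)=(P_1W)(a)$ whenever $\ip au=0$, and apply \eqref{eq:slot} to $P_1W$.
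\end{proof}

Iterating \eqref{eq:slot} gives $\E\,T(\mathbf b)^4\le e\,3^k\norm T^4$. The following improvement outside $S$ is the main step of the proof.

\begin{lemma}\label{lem:fourth}
For every $T\in\Sym^k$,
\[
\E\big[T(\mathbf b)^4\,\one_{S^c}\big]\le O\Big(\frac{3^k}{\log^2m}\Big)\,\Phi(T)^2 .
\]
\end{lemma}

\begin{proof}
Let $\delta=2s/(3k)$. On tensors of order $\ell$, let $L_\ell=\sum_{|J|\le r}\Pi^u_J$, with $r$ from Lemma~\ref{lem:rigid}. We claim that for $k/2\le\ell\le k$ and $W\in\Sym^\ell$,
\begin{equation}\label{eq:step}
\EN\norm{W(a)}^4\le\theta\Big[(1-\delta)\norm W^4+\delta\big(k^2\norm{\cC W}^4+4\norm{L_\ell W}^4\big)\Big].
\end{equation}
By homogeneity, take $\norm W=1$. If $\norm{\rho_W}<1-s/k$, then $\norm{\rho_W}_F^2\le1-s/k$, and \eqref{eq:slot} bounds the left side by $\theta(1-\delta)$. Otherwise, Lemma~\ref{lem:rigid} shows that $\norm{\cC W}^2>1/k$ or $\norm{L_\ell W}^2\ge1/2$. The square bracket is then at least $1$, and \eqref{eq:slot} again gives \eqref{eq:step}.

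Now take $\norm T=1$, and define
\[
T_j=T(b_1,\dots,b_j)\in\Sym^{k-j},\qquad x_j=\theta^{-j}\,\E\big[\one\{\ip{b_1}u=0\}\norm{T_j}^4\big].
\]
By Lemma~\ref{lem:slot}, the sequence $x_1,\dots,x_k$ is nonincreasing, and $x_1\le\norm{P_1T}^4\le\norm{T^\perp}^4$.

Let $\mathcal A$ be any linear map acting on the last $k-j$ slots. It commutes with contraction in the first $j$ slots. Applying \eqref{eq:slot} to $b_j,\dots,b_2$ and then \eqref{eq:zero} to $b_1$ gives
\begin{equation}\label{eq:A}
\theta^{-j}\,\E\big[\one\{\ip{b_1}u=0\}\norm{\mathcal AT_j}^4\big]\le\norm{P_1\mathcal AT}^4 .
\end{equation}
We use this for $1\le j\le k/2$. For $\mathcal A=\cC$, the right side is at most $\norm{\cC T}^4$. For $\mathcal A=L_{k-j}$, let $\bJ$ be the $u$-pattern of $T$ and let $K=\{1\}\cup\{j+1,\dots,k\}$. Since $|K|>k/2$, invariance under permutations of $K$ gives
\begin{align*}
\norm{P_1L_{k-j}T}^2&=\Pb\big(1\in\bJ,\ |\bJ\cap K|\le r+1\big)
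=\E\Big[\frac{|\bJ\cap K|}{|K|}\,\one\{|\bJ\cap K|\le r+1\}\Big]\\
&\le\frac{2(r+1)}k\,\Pb(\bJ\ne\emptyset)=\frac{2(r+1)}k\norm{T^\perp}^2 .
\end{align*}
Apply \eqref{eq:step} to $W=T_j$, and then use \eqref{eq:A}. For $1\le j\le k/2$ we obtain
\[
x_{j+1}\le(1-\delta)x_j+\delta\Big(k^2\norm{\cC T}^4+\frac{16(r+1)^2}{k^2}\norm{T^\perp}^4\Big).
\]
Since $(1-\delta)^{k/2}\le e^{-s/3}=k^{-2}$, it follows that
\[
x_k\le x_{k/2+1}\le\frac{1+16(r+1)^2}{k^2}\norm{T^\perp}^4+k^2\norm{\cC T}^4\le\frac{17(r+1)^2}{k^2}\,\Phi(T)^2 .
\]
Outside $S$, at least one $b_j$ is orthogonal to $u$. By a union bound and the symmetry of $T$,
\[
\E\big[T(\mathbf b)^4\one_{S^c}\big]\le k\,\theta^kx_k\le17e\cdot3^k\,\frac{(r+1)^2}k\,\Phi(T)^2 .
\]
Finally, $(r+1)^2/k=O(1/\log^2m)$ by the choice of $k$.
\end{proof}

We also need enough variance to remain outside $S$.

\begin{lemma}\label{lem:second}
For every $T\in\Sym^k$, we have $\frac16\norm{T^\perp}^2\le\E[T(\mathbf b)^2\one_{S^c}]\le e\norm T^2$.
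\end{lemma}

\begin{proof}
The expectation is the quadratic form of the operator $\sum A_{t_1}\otimes\dots\otimes A_{t_k}$, where the sum is over $t\in\{0,1\}^k$ other than the all-ones string. This operator is at most $(A_0+A_1)^{\otimes k}\preceq eI$. Applying (D3) to each factor shows that it is at least
\[
(1-\tfrac1k)^k\Big(I-(uu^\top+\tfrac13P)^{\otimes k}\Big).
\]
The scalar factor is at least $1/4$. The operator in parentheses vanishes on $u^{\otimes k}$ and is at least $2/3$ on its orthogonal complement.
\end{proof}

\subsection{Validity of the Regression Instance}

Let $G$ be the event that none of $\mathbf b^{(1)},\dots,\mathbf b^{(M)}$ lies in $S$. By \eqref{eq:S},
\begin{equation}\label{eq:G}
\Pb(G^c)\le eM3^{-k}=O(1/\log m).
\end{equation}
Write $u^{\otimes k}=\alpha y+u'$ with $u'\in\R^{d_0}$. By (D1), $|\alpha|=|u_1|^k\ge m^{-k}$. Set
\[
w^*=(-m\,u'/\alpha,\ 0)\in\R^d .
\]
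Let $\cD$ be the law of $(X,\ip X{w^*}+\epsilon)$ conditioned on $G$, where $X$ and $\epsilon$ are as in Algorithm~\ref{alg:gen}.

\begin{lemma}\label{lem:valid}
For large $m$, the distribution $\cD$ satisfies Assumption~\ref{as:model}. Conditioned on $G$, the output of Algorithm~\ref{alg:gen} is within total variation distance $\sqrt\xi\,m^{3k}$ of $\cD$.
\end{lemma}

\begin{proof}
\emph{Size and perturbation.} We have $\norm\omega=\sqrt{Nm^{k-3}}\le m^{k/2}$ and $k^2B^2=\tilde O(m^{9\gamma/5})=o(m)$. By (D1),
\[
\norm V\le\sqrt M(2\sqrt m)^k+kB\,m^{k/2}\le m^k .
\]
Replacing each $a_i$ by $\tilde a_i$ changes a product $b_1\otimes\dots\otimes b_k$ by at most $k\xi m(3\sqrt m)^{k-1}$. The projection $R$ equals $I-U(U^*U)^{-1}U^*$, where $Uw=\ip aw$ and the eigenvalues of $U^*U$ lie in $[\frac12,2]$. So the replacement changes $R$ and $\cC$ by at most $\xi m^{O(1)}$ in operator norm. Altogether, $\norm{\tilde V-V}\le\xi m^{2k}$ always.

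\emph{Moments of $V$.} Conditioned on $G$, the $\mathbf b^{(j)}$ are independent copies of $\mathbf b$ conditioned on $S^c$. By \eqref{eq:V},
\[
\nu(T):=\E[\ip VT^2\mid G]=\E[T(\mathbf b)^2\mid S^c]+k^2\norm{\cC T}^2 .
\]
Lemma~\ref{lem:second} gives $\Phi(T)/6\le\nu(T)\le m\norm T^2$. For independent symmetric variables $Z_i$ we have $\E(\sum Z_i)^4\le3(\sum\E Z_i^2)^2+\sum(\E Z_i^4-3(\E Z_i^2)^2)$. The summands that come from the coordinates of $\omega$ make a nonpositive contribution to the last sum. Therefore, by Lemma~\ref{lem:fourth},
\begin{equation}\label{eq:kurt}
\E[\ip VT^4\mid G]\le3\nu(T)^2+\frac1M\E[T(\mathbf b)^4\mid S^c]\le\big(3+O(1/\log m)\big)\nu(T)^2 .
\end{equation}

\emph{Moments of $X$.} If $T\perp y$, then $\ip T{u^{\otimes k}}^2=\ip T{u'}^2\le(1-\alpha^2)\norm T^2$. Hence $\norm{T^\perp}\ge|\alpha|\norm T$ and $\nu(T)\ge m^{-2k}\norm T^2/6$. It follows that $|\ip{\tilde V-V}T|=o(\sqrt{\nu(T)})$, uniformly in $T\perp y$.

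By \eqref{eq:kurt} and the triangle inequality in $L^2$ and $L^4$, conditioned on $G$ the variable $\ip{\tilde V'}T$ has second moment $(1+o(1))\nu(T)$ and kurtosis at most $3+o(1)\le4$. Every linear function of $\chi$ has kurtosis at most $3$. A sum of independent mean-zero variables with kurtosis at most $4$ also has kurtosis at most $4$. This proves hypercontractivity.

The matrix $\Sigma$ is block diagonal. One block is the identity, and the eigenvalues of the other lie in $[m^{-2k-2}/7,\ 2/m]$. So $\norm\Sigma=1$, and
\[
\log\kappa\le3k\log m\le\frac{3\log d}{\log m}\le\frac{\log d}{\log\log d},
\]
because $\log\log d\le(\frac15+o(1))\log m$. Also $\norm X^2\le m^{2k}+d\le4d$ and $\norm{w^*}\le m^{k+1}\le d$. The noise level satisfies $\log(1/\sigma)=m^{\gamma/2}/2\le(\log d)^{5/4}$. The noise $\epsilon$ is independent of $X$ and $G$.

\emph{The response.} On $G$, every $\mathbf b^{(j)}$ has an entry orthogonal to $u$. Since $\cC u^{\otimes k}=0$, we get $\ip V{u^{\otimes k}}=0$. Hence
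\[
\big|\ip{\tilde V}y-\ip X{w^*}\big|=\frac{|\ip{\tilde V-V}{u^{\otimes k}}|}{|\alpha|}\le\xi m^{3k}.
\]
Two Gaussians of variance $\sigma^2$ whose means differ by $t$ are within total variation distance $|t|/\sigma$. As $\sigma=\sqrt\xi$, the second claim follows.
\end{proof}

\section{Concentration}

It remains to check the deterministic conditions for a random instance.

\begin{lemma}\label{lem:conc}
The vectors of Definition~\ref{def:pan} satisfy Assumption~\ref{as:det} with probability $1-o(1)$.
\end{lemma}

\begin{proof}
Condition (D1) follows from Gaussian norm concentration and $\Pb(|u_1|<1/m)=O(m^{-1/2})$. Fix $u$. In this proof, $\E$ is the expectation over a fresh sample $a=fu+g$. Its moments agree with those of $\mathcal N(0,I)$ up to degree five.

For (D2)--(D4), we apply Fact~\ref{fact:bern} to matrices $h(a)h(a)^\top\one\{\norm a\le2\sqrt m\}$ for suitable vector-valued $h$. Under (D1), the indicator equals one on every sample. By Cauchy--Schwarz, it changes each expectation by $e^{-\Omega(m)}$.

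\emph{(D2).} Let $h(a)$ list the orthonormal Hermite polynomials of degree at most two. Then $\E[hh^\top]=I$, and $\norm{h(a)}^2=O(m^2)$ when $\norm a\le2\sqrt m$. The empirical matrix deviates from $I$ by $O(\sqrt{m^{\gamma-1}\log m})$. This is $o(1/k)$, because $(1-\gamma)/2\ge1/4>2\gamma/5$.

\emph{(D3).} Take $h(a)=a\one\{f=0\}$ and $h(a)=a\one\{f\ne0\}$. The population matrices are $\frac23P$ and $uu^\top+\frac13P$, and both deviations are $o(1/k)$. This suffices, since $A_0u=0$ and $uu^\top+\frac13P\succeq\frac13I$.

\emph{(D4).} Let $h(a)$ be the third Hermite tensor, with entries
\[
h(a)_{ijl}=a(i)a(j)a(l)-a(i)\delta_{jl}-a(j)\delta_{il}-a(l)\delta_{ij},
\]
where $a(i)$ is the $i$th coordinate of $a$. Work in an orthonormal basis whose first vector is $u$. The Hermite polynomial $f^3-3f$ vanishes identically. The other normalized Hermite products of degree three have degree at most two in $f$, so they remain orthonormal. Hence, for $W\in\Sym^3$,
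\begin{equation}\label{eq:herm}
\E\ip W{h(a)}^2=6\big(\norm W^2-W(u,u,u)^2\big).
\end{equation}
Also $\norm{h(a)}^2=O(m^3)$ when $\norm a\le2\sqrt m$. So $\norm{\EN[hh^\top]}=O(m^\gamma\log m)$. If $\EN[\lambda a]=0$, then $\EN[\lambda a^{\otimes3}]=\EN[\lambda h(a)]$, and (D4) follows by Cauchy--Schwarz.

\emph{(D5).} Fix a unit vector $v$ with $Pv\ne0$ and a vector $w$. With $h$ as in (D4), let
\[
p(a)=\ip av^3-\ip aw=\ip{v^{\otimes3}}{h(a)}+\ip a{3v-w}.
\]
The two terms on the right are uncorrelated, by moment matching. So \eqref{eq:herm} gives
\[
\E p^2\ge6(1-\ip uv^6)\ge6\norm{Pv}^2 .
\]
Given $f$, $p$ is a cubic polynomial in a Gaussian vector, so $\E[p^4\mid f]\le9^3(\E[p^2\mid f])^2$ by Fact~\ref{fact:hyp}. Each value of $f$ has probability at least $1/6$, so $\E[p^2\mid f]\le6\E p^2$. Thus $\E p^4\le6\cdot9^3(\E p^2)^2$, and the Paley--Zygmund inequality gives
\[
\Pb\big(p(a)^2\ge\norm{Pv}^2\big)\ge\frac{(5/6)^2}{6\cdot9^3}>1.5\cdot10^{-4}.
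\]
The sets $\{a:(\ip av^3-\ip aw)^2\ge t\}$ are defined by one polynomial inequality of constant degree with $2m+1$ parameters. By Fact~\ref{fact:vc}, with probability $1-o(1)$ all their empirical frequencies are within $o(1)$ of their probabilities. Then, for all $v$ and $w$ simultaneously, $|p(a_i)|\ge\norm{Pv}$ for at least a $10^{-4}$ fraction of the indices. This gives (D5).
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ABDFS} S.~Aaronson, S.~Beigi, A.~Drucker, B.~Fefferman, and P.~Shor. The power of unentanglement. \emph{Theory of Computing}, 5, 2009.

\bibitem{ABCS} D.~Adil, J.~B{\l}asiok, H.~Chen, and D.~N. Sridharan. On efficient robust regression with subquadratic samples. arXiv:2605.18042, 2026.

\bibitem{AG} S.~Arora and R.~Ge. New algorithms for learning in presence of errors. In \emph{ICALP}, 2011.

\bibitem{BP} A.~Bakshi and A.~Prasad. Robust linear regression: Optimal rates in polynomial time. In \emph{STOC}, 2021.

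\bibitem{BBHKSZ} B.~Barak, F.~Brand\~ao, A.~Harrow, J.~Kelner, D.~Steurer, and Y.~Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. In \emph{STOC}, 2012.

\bibitem{BHJK} R.-D. Buhai, J.-T. Hsieh, A.~Jain, and P.~K. Kothari. The quasi-polynomial low-degree conjecture is false. In \emph{FOCS}, 2025.

\bibitem{CATJFB} Y.~Cherapanamjeri, E.~Aras, N.~Tripuraneni, M.~I. Jordan, N.~Flammarion, and P.~L. Bartlett. Optimal robust linear regression in nearly linear time. arXiv:2007.08137, 2020.

\bibitem{DHPT} I.~Diakonikolas, S.~B. Hopkins, A.~Pensia, and S.~Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. In \emph{STOC}, 2025.

\bibitem{DK} I.~Diakonikolas and D.~M. Kane. Non-Gaussian component analysis via lattice basis reduction. In \emph{COLT}, 2022.

\bibitem{DKS} I.~Diakonikolas, D.~M. Kane, and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In \emph{FOCS}, 2017.

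\bibitem{DKPP} I.~Diakonikolas, S.~Karmalkar, S.~Pang, and A.~Potechin. Sum-of-squares lower bounds for non-Gaussian component analysis. arXiv:2410.21426, 2024.

\bibitem{DKoS} I.~Diakonikolas, W.~Kong, and A.~Stewart. Efficient algorithms and lower bounds for robust linear regression. In \emph{SODA}, 2019.

\bibitem{DH} R.~Dudeja and D.~Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526, 2022.

\bibitem{GJ} P.~W. Goldberg and M.~R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18, 1995.

\bibitem{HM} M.~Hardt and A.~Moitra. Algorithms and hardness for robust subspace recovery. In \emph{COLT}, 2013.

\bibitem{HaMo} A.~W. Harrow and A.~Montanaro. Testing product states, quantum Merlin--Arthur games and tensor optimization. \emph{Journal of the ACM}, 60(1), 2013.

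\bibitem{HL} S.~B. Hopkins and J.~Li. How hard is robust mean estimation? In \emph{COLT}, 2019.

\bibitem{HT} S.~B. Hopkins and S.~Tiegel. Algorithms with polynomially-improved approximation factors for the $2\to q$ norm, and applications. arXiv:2605.25303, 2026.

\bibitem{HK} J.-T. Hsieh and P.~K. Kothari. Algorithmic thresholds for refuting random polynomial systems. In \emph{SODA}, 2022.

\bibitem{JLST} A.~Jambulapati, J.~Li, T.~Schramm, and K.~Tian. Robust regression revisited: Acceleration and improved estimation rates. arXiv:2106.11938, 2021.

\bibitem{JV} H.~Jia and A.~Vijayaraghavan. Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594, 2026.

\bibitem{KKM} A.~Klivans, P.~K. Kothari, and R.~Meka. Efficient algorithms for outlier-robust regression. In \emph{COLT}, 2018.

\bibitem{MW} C.~Mao and A.~S. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081, 2021.

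\bibitem{Mao} S.~Mao. The polynomial-time low-degree conjecture is false. arXiv:2607.20318, 2026.

\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{Tropp} J.~A. Tropp. \emph{An Introduction to Matrix Concentration Inequalities}. Now Publishers, 2015.

\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{ZSWB} I.~Zadik, M.~J. Song, A.~S. Wein, and J.~Bruna. Lattice-based methods surpass sum-of-squares in clustering. In \emph{COLT}, 2022.

\end{thebibliography}

\appendix

\section{Proof of Main Theorems}

\subsection{Proof of Theorem~\ref{thm:red}}

Run Algorithm~\ref{alg:rec}. Generating one sample takes time $\mathrm{poly}(d)$. So the total time is $\Lambda(d)\,\mathrm{poly}(d)=\exp(\tilde O(m^{2c\gamma/5}))$.

By Lemma~\ref{lem:conc}, we may fix an input that satisfies Assumption~\ref{as:det}. Let $\eta_0=\Pb(G^c)$, and let $\mathcal B$ be the output law of Algorithm~\ref{alg:gen} conditioned on $G^c$. By Lemma~\ref{lem:valid}, the joint law of the $n$ generated samples is within total variation distance
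\[
n\sqrt\xi\,m^{3k}\le\xi^{1/2-o(1)}=o(1)
\]
of that of $n$ independent draws from $(1-\eta_0)\cD+\eta_0\mathcal B$.

Consider the following adversary, acting on $n$ draws from $\cD$. It marks each draw independently with probability $\eta_0$. If at most $\eta n$ draws are marked, it replaces them by independent draws from $\mathcal B$. Otherwise it does nothing. Its output is always $\eta$-corrupted. By Markov's inequality and \eqref{eq:G}, the second case has probability at most $\eta_0/\eta=o(1)$.

The estimator's input is therefore within total variation distance $o(1)$ of an $\eta$-corrupted sample from $\cD$. Since $\cD$ satisfies Assumption~\ref{as:model}, with probability at least $2/3-o(1)$ we have
\[
\norm{\hat w-w^*}\le\sqrt\kappa\,\Lambda(d)\,\sigma\le\xi^{1/2-o(1)}\le\tfrac12 .
\]
Since $y+u'/\alpha=u^{\otimes k}/\alpha$, this gives $\norm{\hat T-u^{\otimes k}/\alpha}\le1/(2m)$. Contracting $k-1$ slots with $e_1$ does not increase norms, and it maps $u^{\otimes k}/\alpha$ to $u/u_1$. This vector has norm at least one. So after normalization, the output is within $1/m$ of $u$ or $-u$. \qed

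\subsection{Proof of Theorem~\ref{thm:hard}}

Take $\gamma$ and $\beta$ from Hypothesis~\ref{hyp}, and choose $c\in(1,5/4)$ with $2c\gamma/5<\beta$. If an $(\eta,c)$-estimator existed for some $\eta>0$, Theorem~\ref{thm:red} would solve $\mathsf{Pancakes}(\gamma)$ in time $\exp(m^\beta)$ with probability at least $1/2$ for all large $m$. This contradicts the hypothesis. \qed

\section{Low-Degree Lower Bound}\label{ap:low}

\begin{proof}[Proof of Proposition~\ref{prop:low}]
Let $h_j$ be the orthonormal Hermite polynomials for $\mathcal N(0,1)$. Given $u$, the likelihood ratio of one sample $x$ is $\sum_jc_jh_j(\ip ux)$, where $c_j=(1-\xi^2)^{j/2}\,\E h_j(f)$. We have $c_0=1$ and $c_1=\dots=c_5=0$. Cram\'er's inequality $|h_j(x)|\le1.09\,e^{x^2/4}$ gives $|c_j|\le2$ for all $j$.

For unit vectors $u,u'$ and a standard Gaussian $z$, we have $\E[h_i(\ip uz)h_j(\ip{u'}z)]=\one\{i=j\}\ip u{u'}^j$. Taking $u,u'$ independent and uniform therefore gives
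\[
\norm{\mathcal L^{\le D}}_{L^2}^2=1+\sum_{t=6}^D\E\ip u{u'}^t\cdot[x^t]\Big(\sum_jc_j^2x^j\Big)^N,
\]
where $[x^t]$ extracts a coefficient. The moments satisfy $0\le\E\ip u{u'}^t\le(t/m)^{t/2}$. For any $x\in(0,1/2]$, the coefficient is at most $x^{-t}(1+8x^6)^N$. Choosing $x=(t/N)^{1/6}$ bounds the $t$th summand by
\[
\Big(\frac{e^{48}Nt^2}{m^3}\Big)^{t/6}.
\]
When $D=o(m^{\gamma/2})$, the base is $o(1)$ uniformly in $t\le D$. So the sum is $o(1)$.
\end{proof}

The proposition concerns detection, which is no harder than recovery. Indeed, if $\hat u$ is within $1/m$ of $\pm u$, then with high probability at least $60\%$ of the samples satisfy $|\ip{\tilde a_i}{\hat u}|\le0.1\norm{\hat u}$. For standard Gaussian samples, Fact~\ref{fact:vc} shows that with high probability no nonzero vector has this property.

\section{Probability Results}

We state the standard results used above. The first is a direct consequence of the matrix Bernstein inequality \cite{Tropp}.

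\begin{fact}\label{fact:bern}
Let $Z_1,\dots,Z_N$ be i.i.d.\ positive semidefinite matrices of dimension at most $m^3$, with $\norm{Z_1}\le L$ almost surely and $\norm{\E Z_1}\le6$. With probability at least $1-1/m$,
\[
\Big\lVert\frac1N\sum_{i=1}^NZ_i-\E Z_1\Big\rVert=O\Big(\sqrt{\frac{L\log m}N}+\frac{L\log m}N\Big).
\]
\end{fact}

\begin{fact}[Gaussian hypercontractivity \cite{OD}]\label{fact:hyp}
If $p$ is a polynomial of degree at most $t$ in a Gaussian vector, then $\E p^4\le9^t(\E p^2)^2$.
\end{fact}

\begin{fact}[\cite{GJ,Ver}]\label{fact:vc}
Let $F(x,\vartheta)$ be a polynomial of constant degree. The sets $\{x:F(x,\vartheta)\ge0\}$, for $\vartheta\in\R^K$, form a class of VC dimension $O(K)$. Consequently, for $N$ i.i.d.\ samples from any distribution, the largest difference between the empirical frequency and the probability of a set in this class has expectation $O(\sqrt{K/N})$.
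\end{fact}

\end{document}
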